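# Five Filters Suffice and Four Do Not: The Landscape of Directed Graph Filter Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the local minima that arise when an asymmetric graph filter is identified from input and output covariances by optimizing over orthogonal matrices, as recently proposed for digraph topology inference. We ask whether spurious minima disappear when the unknown filter is replaced with a bank of $r$ filters, for some $r$ independent of the instance. The answer depends on how the misfit is measured. For the original least-squares criterion, no width is enough. For a criterion that asks the bank to intertwine the whitened covariances, the critical width is exactly five. If $r\ge5$, then for arbitrary data every second-order critical point costs at most a universal constant times as much as the best single filter. This gives exact recovery whenever the filter is identifiable, and an error bound for sample covariances. If $r\le4$, there are open sets of identifiable, noiseless instances with three processes that have spurious local minima. The corresponding threshold for synchronization of signs, the commutative version of the problem, is three.

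## I. Introduction

The topology of a directed network can be inferred from signals that have diffused over it. Shafipour, Buciulea, Segarra, Marques, and Mateos [1] model the diffusion as a graph filter $H$, a polynomial in the unknown shift operator. They estimate $H$ from second-order statistics and then seek a sparse shift that commutes with the estimate. The second step has a convex formulation. The first is a nonconvex problem over orthogonal matrices, for which [1] establishes convergence to a stationary point. Whether that point is the filter is left open.

### A. Searching over Filter Banks

One input-output covariance pair determines $H$ up to an $N\times N$ orthogonal matrix. Replacing that matrix with an $N\times rN$ matrix with orthonormal rows has a simple meaning: the output is explained by $r$ filters driven by independent copies of the input. The true filter remains feasible, and a gradient step becomes only $r$ times more expensive. We ask whether some fixed width $r$ makes local search reliable for every network and every set of inputs, and if so, which width is the smallest.

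### B. Paper Outline and Contributions

Section II introduces two criteria for fitting a bank. Section III shows that the least-squares (LS) criterion of [1] can have $2^N-2$ spurious local minima under the identifiability conditions given there, and that no fixed width removes its spurious minima (Theorem 1). Section IV proves our main result: for the intertwining criterion, width five suffices (Theorem 2). The guarantee is independent of the dimension, the number of processes, and the conditioning of the data. Section V shows that width four does not suffice (Theorem 3). Section VI discusses limitations.

### C. Relation to Prior Work

Orthogonal parameterizations of covariance matching are used for digraphs in [1] and [2]. Our intertwining problem is the rank-$r$ Burer–Monteiro factorization [3] of a semidefinite program with $N(N+1)/2$ constraints. The general theory excludes spurious minima for $r>N$ and almost all cost matrices [4]. Banks are also Kraus representations of completely positive maps. In that language, absence of spurious minima is known at the full width $N^2$ [5], and costs similar to ours occur in quantum optimal transport [6].

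The closest results concern synchronization on graphs. With exact measurements on any connected graph, relaxing signs to unit vectors in $\mathbb R^r$ removes all spurious minima for $r\ge3$ [7]. McRae and Boumal [8] prove the sharp extension to orthogonal groups and treat noise; see [9] for recent refinements and [10] for approximation bounds at local optima. Sign synchronization is our problem with the filters restricted to be diagonal. Without that restriction, the data multiply each unknown filter from both sides, and the threshold changes. To our knowledge, no width independent of $N$ was previously known to work for all instances.

Summing the Hessian over projections of constant vectors is a standard device in this literature and in the theory of harmonic maps [11]. We enlarge that family of directions using the telescoping identity behind Popescu's Poisson kernel [12]. The new ingredients are an energy estimate for the enlarged family and a matching counterexample.

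**Notational conventions.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for the length of a vector or string, and $[A,Z]=AZ-ZA$. A *bank* of width $r$ is a block row $Z=[Z_1,\dots,Z_r]$ of $N\times N$ matrices. Multiplication by an $N\times N$ matrix, on either side, is blockwise. Thus $ZA=[Z_1A,\dots,Z_rA]$, while $ZZ^\top=\sum_kZ_kZ_k^\top$. The Stiefel manifold of banks with $UU^\top=I$ is $\mathcal U_{N,r}$.

## II. Preliminaries and Problem Statement

### A. Observations and Identifiability

Let $N\ge2$. An invertible filter $H\in\mathbb R^{N\times N}$ is excited by $M$ inputs with known covariances $C_{x,m}\succ0$, so the output covariances are
$$C_{y,m}=HC_{x,m}H^\top,\qquad m=1,\dots,M.\tag{1}$$
We are given estimates $\hat C_{y,m}\succ0$, and call the data *exact* if $\hat C_{y,m}=C_{y,m}$. Whitening by the first process gives
$$A_m=C_{x,1}^{-1/2}C_{x,m}C_{x,1}^{-1/2},\qquad B_m=\hat C_{y,1}^{-1/2}\hat C_{y,m}\hat C_{y,1}^{-1/2}.$$
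For exact data, $O=C_{y,1}^{-1/2}HC_{x,1}^{1/2}$ is orthogonal and $B_m=OA_mO^\top$. The solutions of (1) therefore correspond to the orthogonal matrices that commute with every $A_m$. Define
$$E(Z)=\sum_{m=2}^M\|[A_m,Z]\|^2,\qquad \gamma=\min\{E(X):X\in\mathbb R^{N\times N},\ \operatorname{tr}X=0,\ \|X\|=1\}.$$

The inputs are *identifying* if $\pm H$ are the only solutions of (1). This is equivalent to $\gamma>0$, because the commutant of a family of symmetric matrices is spanned by its orthogonal elements. For $M\ge3$, identifying inputs form an open dense set: it suffices that $A_2$ have simple spectrum and that $A_3$ have no zero entry in the eigenbasis of $A_2$.

We call four inputs *paired* if they satisfy the sufficient conditions of [1, Theorem 1]. That is, inputs $1,2$ share an eigenbasis and so do inputs $3,4$; each input has distinct eigenvalues; each pair has distinct eigenvalue ratios; and no nontrivial proper subspace is spanned by a subset of each of the two bases.

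### B. Two Criteria for a Filter Bank

The first criterion is
$$\min_{W\in\mathbb R^{N\times rN},\ U^{(m)}\in\mathcal U_{N,r}}\ \sum_{m=1}^M\big\|W-\hat C_{y,m}^{1/2}U^{(m)}C_{x,m}^{-1/2}\big\|^2.\tag{2}$$
For $r=1$ this is the LS problem of [1, Sec. III-B]. The second is the *intertwining criterion*
$$\min_{U\in\mathcal U_{N,r}}\ f(U):=\sum_{m=2}^M\|B_mU-UA_m\|^2.\tag{3}$$
For $r=1$ we have $f(U)=\sum_m\|B_m-UA_mU^\top\|^2$, the whitened residual of (1). Similarity relations of this kind already appear in the proof of [1, Lemma 1]. We use the formulas for $f$ and $E$ on banks of any width.

The tangent vectors at $U\in\mathcal U_{N,r}$ are the banks $Z$ with $ZU^\top$ skew-symmetric. For any quadratic form $f(Z)=\langle Z,\mathcal LZ\rangle$ with $\mathcal L$ self-adjoint, the Riemannian Hessian satisfies [13, Sec. 7.3]
$$\tfrac12\langle Z,\operatorname{Hess}f(U)[Z]\rangle=f(Z)-\operatorname{tr}(\Lambda ZZ^\top),\tag{4}$$
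where $\Lambda$ is the symmetric part of $(\mathcal LU)U^\top$. Note that $\operatorname{tr}\Lambda=f(U)$.

### C. Problem Statement

With exact data both criteria have minimum zero, and we call a local minimum *spurious* if its cost is positive. For each criterion, the goal is to find all widths $r$ at which no exact instance has a spurious local minimum.

## III. Spurious Minima of the Least-Squares Criterion

We first show that identifiability does not protect local search over a single filter.

**Proposition 1.** *For every $N\ge2$ and every invertible $H$, there are paired inputs for which (2) and (3), with $r=1$ and exact data, each have at least $2^N-2$ spurious local minima.*

*Proof:* Take diagonal $C_{x,1},C_{x,2}$ with distinct entries and distinct ratios. Set $C_{x,m+2}=RC_{x,m}R^\top$ for $m=1,2$, with $R$ orthogonal. After minimizing (2) over $W$, either cost is a function on a compact manifold that depends continuously on $R$. For $R=I$ it has exactly $2^N$ zeros, corresponding to the filters $H\operatorname{diag}(\pm1)$. Surround them with disjoint small balls. For $R$ near $I$, each ball still contains a local minimum in its interior. Choose such an $R$ with no zero entries. The inputs are then paired, so only two of these minima have zero cost. ∎

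Widening the LS criterion does not cure the problem.

**Theorem 1.** *For every $r\ge1$ there are $N$, $M$, an invertible filter, and identifying inputs for which (2) has a spurious local minimum with exact data.*

*Proof:* See Appendix B. ∎

## IV. Five Filters Suffice

### A. A Tight Frame of Tangent Directions

Formula (4) suggests a strategy. Suppose tangent vectors $Z^\alpha$ satisfy $\sum_\alpha Z^\alpha Z^{\alpha\top}=I$. Then the right sides of (4) add up to $\sum_\alpha f(Z^\alpha)-f(U)$, and it remains to bound the first term.

In synchronization one uses the block rows of $I-U^\top U$. Their outer products add up to $rI-\sum_jU_j^\top U_j$. This equals $(r-1)I$ for diagonal filters, but in general it can vanish on a large subspace. We cover that subspace by multiplying with words in the $U_j^\top$.

**Lemma 1.** *Let $r\ge2$ and $U\in\mathcal U_{N,r}$. There is a countable family of tangent vectors at $U$ whose concatenation $K$ satisfies $KK^\top=I$ and, for every symmetric $A$,*
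$$\|[A,K]\|^2\le\frac{6}{2r-3}\,\|[A,U]\|^2.\tag{5}$$

*Proof:* Let $\Pi=U^\top U$, an orthogonal projector of size $rN$, and let $R_j$ be the $j$th block row of $I-\Pi$. Define
$$K_0=r^{-1/2}[R_1,\dots,R_r],\qquad K_{l+1}=r^{-1/2}[U_1^\top K_l,\dots,U_r^\top K_l],$$
and $K=[K_0,K_1,\dots]$. Then $K$ is a concatenation of banks of the form $XR_j$. These are tangent because $R_jU^\top=0$.

Put $\Psi(X)=r^{-1}\sum_jU_j^\top XU_j$. Since $R_jR_j^\top=I-U_j^\top U_j$, we have $K_0K_0^\top=I-\Psi(I)$, and hence
$$K_lK_l^\top=\Psi^l(I)-\Psi^{l+1}(I).$$
The constraint $UU^\top=I$ gives $\operatorname{tr}\Psi(X)=r^{-1}\operatorname{tr}X$. The positive semidefinite (PSD) matrices $\Psi^l(I)$ therefore tend to zero, and the sum telescopes to $KK^\top=I$.

Write $\partial=[A,\cdot\,]$ and $F=(\partial U)U^\top$. The norm $\|\partial K\|$ is finite because $\|K\|^2=N$. By construction,
$$r\|\partial K\|^2=r\|\partial K_0\|^2+\sum_j\|\partial(U_j^\top K)\|^2.\tag{6}$$
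With $\tilde A=I_r\otimes A$, we have $(\partial U)(I-\Pi)=-U\tilde A(I-\Pi)$ and $\|(\partial U)\Pi\|=\|F\|$. Therefore
$$r\|\partial K_0\|^2=\|[\tilde A,\Pi]\|^2=2\|U\tilde A(I-\Pi)\|^2=2\|\partial U\|^2-2\|F\|^2.$$
The product rule and the symmetry of $A$ give $\partial(U_j^\top K)=-(\partial U_j)^\top K+U_j^\top\partial K$. Using $KK^\top=UU^\top=I$,
$$\sum_j\|\partial(U_j^\top K)\|^2=\|\partial U\|^2+\|\partial K\|^2-2\langle F^\top K,\partial K\rangle.$$
Substitute both identities in (6) and use $\|F^\top K\|=\|F\|$:
$$(r-1)\|\partial K\|^2\le3\|\partial U\|^2-2\|F\|^2+2\|F\|\,\|\partial K\|\le3\|\partial U\|^2+\tfrac12\|\partial K\|^2.$$
This is (5). ∎

### B. The Landscape for Arbitrary Data

The constant in (5) is below one exactly when $r\ge5$. The next result assumes no relation between the $A_m$ and the $B_m$.

**Theorem 2.** *Let $r\ge5$ and $\theta=\sqrt{6/(2r-3)}$. Let $A_m,B_m$ be arbitrary symmetric matrices, and let $U\in\mathcal U_{N,r}$ satisfy $\operatorname{Hess}f(U)\succeq-\varepsilon I$ with $\varepsilon\ge0$. Then, for every $N\times N$ orthogonal matrix $O$,*
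$$\sqrt{f(U)}\le\frac{(1+\theta)\sqrt{f(O)}+\sqrt{\varepsilon N/2}}{1-\theta},\qquad \sqrt{E(O^\top U)}\le\frac{2\sqrt{f(O)}+\sqrt{\varepsilon N/2}}{1-\theta}.\tag{7}$$
*In particular, with exact data every point at which the Hessian is PSD is a global minimum of (3).*

*Proof:* Replacing $U$ with $O^\top U$ and $B_m$ with $O^\top B_mO$, we may assume $O=I$. Set $\eta^2=f(I)=\sum_m\|B_m-A_m\|^2$. For any bank $X$,
$$B_mX-XA_m=[A_m,X]+(B_m-A_m)X.$$
If $XX^\top=I$, the last term has norm $\|B_m-A_m\|$, so
$$\big|\sqrt{f(X)}-\sqrt{E(X)}\big|\le\eta.\tag{8}$$
Summing (4) over the tangent vectors of Lemma 1 gives $f(K)-f(U)\ge-\varepsilon N/2$. Apply (8) to $K$, and then (5) to each $A_m$:
$$\sqrt{f(U)}\le\sqrt{f(K)}+\sqrt{\varepsilon N/2}\le\theta\sqrt{E(U)}+\eta+\sqrt{\varepsilon N/2}.$$
Also $\sqrt{E(U)}\le\sqrt{f(U)}+\eta$ by (8). Substituting either inequality into the other yields (7). ∎

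Theorem 2 does not require the gradient to vanish. With exact data, every point of positive cost has a direction of negative curvature. Under model mismatch, a local minimum costs at most $(1+\theta)^2/(1-\theta)^2$ times the globally best single filter, and this factor tends to one as $r$ grows.

### C. Recovering the Filter

Given $U$, take a leading left singular vector of $[\operatorname{vec}U_1,\dots,\operatorname{vec}U_r]$ and reshape it into a matrix $\hat O$ of norm $\sqrt N$. Set $\hat H=\hat C_{y,1}^{1/2}\hat OC_{x,1}^{-1/2}$.

**Corollary 1.** *Let the inputs be identifying, and put $\chi=\gamma^{-1}\sum_{m\ge2}\|A_m\|_2^2$. Suppose $(1-\delta)C_{y,m}\preceq\hat C_{y,m}\preceq(1+\delta)C_{y,m}$ for all $m$, with $\delta\le1/2$. If $r\ge5$ and $\operatorname{Hess}f(U)\succeq0$, then for an absolute constant $c$,*
$$\min_\pm\ N^{-1/2}\big\|C_{y,1}^{-1/2}(\hat H\mp H)C_{x,1}^{1/2}\big\|\le c\,\delta\sqrt\chi.$$
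*In particular, exact data give $\hat H=\pm H$.*

*Proof:* Let $G=HC_{x,1}^{1/2}$ and $\hat A_m=G^{-1}\hat C_{y,m}G^{-\top}$, so that $\|\hat A_m-A_m\|_2\le\delta\|A_m\|_2$. The matrix $O=\hat C_{y,1}^{-1/2}G\hat A_1^{1/2}$ is orthogonal, and $O^\top B_mO=\hat A_1^{-1/2}\hat A_m\hat A_1^{-1/2}$. Since $A_1=I$, it follows that $f(O)\le c_1\delta^2N\gamma\chi$.

Let $\tau N$ be the total squared norm of the components of $U_1,\dots,U_r$ orthogonal to $O$. By (7),
$$\tau\le E(O^\top U)/(\gamma N)\le c_2\delta^2\chi.$$
The PSD matrix $N^{-1}\sum_k\operatorname{vec}U_k(\operatorname{vec}U_k)^\top$ has top eigenvalue at least $1-\tau$, and has trace $\tau$ on the orthogonal complement of $\operatorname{vec}O$. The angle $\varphi$ between $\hat O$ and $O$ thus satisfies $(1-\tau)\sin^2\varphi\le\tau$. Hence $\sin^2\varphi\le2\tau$ and $\min_\pm\|\hat O\mp O\|^2\le4\tau N$. Finally,
$$\hat C_{y,1}^{-1/2}(\hat H\mp H)C_{x,1}^{1/2}=\hat O\mp O\hat A_1^{-1/2}.$$
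The claim follows from $\|\hat A_1^{-1/2}-I\|_2\le\delta$, $\hat C_{y,1}\preceq\frac32C_{y,1}$, and $\chi\ge1$. The last inequality holds because $\|[A,X]\|\le\|A\|_2\|X\|$ for PSD $A$. ∎

With $P\gtrsim N+\log(M/p)$ Gaussian samples per process, the hypothesis holds with probability at least $1-p$ for $\delta$ of order $\sqrt{(N+\log(M/p))/P}$ [14, Theorem 4.6.1]. The resulting bound does not depend on $H$.

**Complexity and convergence.** A gradient or Hessian-vector product for (3) costs $\mathcal O(rMN^3)$ operations, which for $r=5$ is of the same order as a gradient sweep in [1]. Riemannian trust-region methods reach a point with $\operatorname{Hess}f\succeq-\varepsilon I$ from any initialization in $\mathcal O(\varepsilon^{-3})$ iterations [15], and (7) applies to that point. Exact instances can also be solved as a linear system in $N^2$ unknowns. Theorem 2 says that local search succeeds as well, and that it stays reliable on arbitrary data.

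## V. Four Filters Do Not Suffice

Since width three works for diagonal filters, one might suspect that Lemma 1 is wasteful. The width it gives is in fact optimal.

**Theorem 3.** *For each $r\in\{1,2,3,4\}$ there are $N$ and a nonempty open set of identifying triples $(C_{x,1},C_{x,2},C_{x,3})$ such that, for every invertible $H$, problem (3) with exact data has a spurious local minimum. There are also four paired inputs with this property.*

*Proof:* See Appendix C. ∎

The spurious minimum can be pictured as a seating arrangement. Each column index offers $r$ seats, one per filter, and the correct solution seats row $x$ in column $x$. We arrange the indices in an $r$-ary tree and seat every row in its parent's column, so that only the leaves have empty seats. Suppose level $a$ sits at distance $\lambda^a$ from the leaves. A row then prefers its parent to a leaf as long as $\lambda<2$. Costs grow by a factor $\lambda^2$ per level while the number of rows shrinks by a factor $r$, which makes $r=4$ the borderline case. The proof adds couplings between subtrees to hold the leaf rows in place.

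## VI. Conclusions, Limitations, and Future Work

We determined the widths at which searching over filter banks removes all spurious minima from directed graph filter identification. There are none for the LS criterion, and for the intertwining criterion they are exactly $r\ge5$.

The negative results concern worst cases. The instances of Theorem 3 can be very large, and those of Theorem 1 use a number of processes that grows with $r$. Smaller widths may suffice for random inputs, and we have run no numerical experiments. Our results also cover only the filter identification step. The landscape of the closed-loop formulation of [1], which estimates the filter and the shift jointly, remains open.

## Appendix

### A. Traps and Penalties

Let $\mathcal X$ be a closed subset of a Euclidean space, and let $g\ge0$ be continuous on $\mathcal X$. A *trap* for $g$ is a nonempty, bounded, relatively open set $\mathcal O\subseteq\mathcal X$ with
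$$0<\min_{\overline{\mathcal O}}g<\min_{\partial\mathcal O}g,$$
where a minimum over the empty set is $+\infty$. A trap contains a local minimum of positive value. It remains a trap under perturbations of $g$ that are uniformly small on $\overline{\mathcal O}$.

**Lemma 2.** *Let $g,h\ge0$ be continuous on $\mathcal X$, and let $\mathcal X_0=\{h=0\}$. If the restriction of $g$ to $\mathcal X_0$ has a trap, then $g+th$ has a trap in $\mathcal X$ for all large $t$.*

*Proof:* Given a trap $\mathcal O_0\subseteq\mathcal X_0$, let
$$\mathcal O=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal O_0)<\min(1,\operatorname{dist}(x,\mathcal X_0\setminus\mathcal O_0))\}.$$
Then $\overline{\mathcal O}\cap\mathcal X_0=\overline{\mathcal O}_0$ and $\partial\mathcal O\cap\mathcal X_0=\partial\mathcal O_0$. On any compact set $\mathcal K$, the minimum of $g+th$ tends to $\min_{\mathcal K\cap\mathcal X_0}g$ as $t\to\infty$. Apply this to $\overline{\mathcal O}$ and $\partial\mathcal O$. ∎

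### B. Proof of Theorem 1

Proposition 1 covers $r=1$, so let $r\ge2$. For a bank $V$, define the maps $\Phi_V(X)=\sum_kV_kXV_k^\top$ and $\Delta_V=\mathrm{id}-\Phi_V$ on symmetric matrices.

*Step 1 (A constraint set).* On $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$, let $V^\circ_k=e_ke_0^\top$ and $\Delta_\circ=\Delta_{V^\circ}$. Since $\Phi_{V^\circ}^2=0$, we have $\Delta_\circ^{-1}=\mathrm{id}+\Phi_{V^\circ}$.

Let $\mathcal R$ be the irreducible variety of complex symmetric matrices of size $r+1$ and rank at most $r-1$. Its real PSD members are Zariski dense. Choose finitely many of them, $D_1,\dots,D_n$, so that every polynomial of degree at most $r$ vanishing on them vanishes on $\mathcal R$, and list each one twice. They span the symmetric matrices, so $\sum_{j\ne i}D_j\succ0$ for each $i$.

With $\iota_1,\dots,\iota_n$ the standard basis of $\mathbb R^n$ and $N=n+r+1$, put
$$C_i=\iota_i\iota_i^\top\oplus\Delta_\circ^{-1}(D_i),\qquad \mathcal X_0=\{Q\in\mathbb R^{N\times rN}:\Phi_Q(C_i)=C_i\text{ for all }i\}.$$
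The set $\mathcal X_0$ is compact because $\bar C=\sum_iC_i\succ0$.

Let $Q\in\mathcal X_0$. The PSD matrix $\bar C-C_i$ is fixed by $\Phi_Q$ and has kernel $\mathbb R\iota_i$. Hence $Q_k^\top\iota_i=w_{ik}\iota_i$ for some scalars $w_{ik}$, and
$$Q_k=\begin{pmatrix}\operatorname{diag}(w_{1k},\dots,w_{nk})&0\\ [\,b_{1k}\ \cdots\ b_{nk}\,]&V_k\end{pmatrix}.$$
For banks of this form, membership in $\mathcal X_0$ is equivalent to
$$\sum_kw_{ik}^2=1,\qquad\sum_kw_{ik}b_{ik}=0,\qquad\sum_kb_{ik}b_{ik}^\top=\mathcal T(D_i)\quad\text{for all }i,\tag{9}$$
where $\mathcal T=\Delta_V\Delta_\circ^{-1}$. Since the $D_i$ have rank at most $r-1$, there is a solution $Q^\circ$ with $V=V^\circ$ and $\mathcal T=\mathrm{id}$.

*Step 2 (Rigidity).* By (9), each $\mathcal T(D_i)$ is PSD of rank at most $r-1$. Considering $r\times r$ minors gives $\mathcal T(\mathcal R)\subseteq\mathcal R$.

Suppose $\mathcal T$ is invertible. It then maps $\mathcal R$ onto itself and preserves its iterated singular loci, hence the matrices of rank one. An invertible linear map on real symmetric matrices that preserves rank one has the form $X\mapsto\pm GXG^\top$ [16]. The sign is positive by (9), so $\Delta_V(X)=G\Delta_\circ(X)G^\top$.

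Apply this to $X=zz^\top$, where $z=e_0+\zeta$ and $\zeta\perp e_0$. With $\Sigma=\operatorname{diag}(1,-I_r)$, the matrix
$$Y=[z,e_1,\dots,e_r]^{-1}G^{-1}[z,V_1z,\dots,V_rz]$$
satisfies $Y\Sigma Y^\top=\Sigma$, and therefore $Y^\top\Sigma Y=\Sigma$. Its first column gives
$$G^{-1}z=c(\zeta)z+b(\zeta),\qquad b(\zeta)\perp e_0,\qquad c(\zeta)^2-|b(\zeta)|^2=1.$$
Here $c(\zeta)=e_0^\top G^{-1}z$ is affine. The quartic terms of the last identity force $c$ to be constant. Then $b$ is affine with constant norm, so it is constant too. Thus $G^{-1}=cI+be_0^\top$, and
$$\det\mathcal T=c^{-(r+1)(r+2)},\qquad Ge_0=c^{-1}e_0-c^{-2}b.$$

Let $\mathcal O_0=\{Q\in\mathcal X_0:\det\mathcal T>1/2\}$, which contains $Q^\circ$, and let $A=0\oplus I_{r+1}$. Since $\Delta_\circ(I)=e_0e_0^\top$, on $\overline{\mathcal O}_0$ we have
$$\Delta_Q(A)=vv^\top,\qquad v=0\oplus Ge_0\ne0.$$
On $\partial\mathcal O_0$ we have $c^2\neq1$, so $b\ne0$. There $v$ is not parallel to its value $v^\circ$ at $Q^\circ$.

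*Step 3 (The instance).* Apply the congruence by $\bar C^{-1/2}$ to $A$ and the $C_i$, and the corresponding similarity to the $Q_k$. The conclusions of Step 2 persist with $v$ replaced by $\bar C^{-1/2}v$, and now $\mathcal X_0\subseteq\mathcal U_{N,r}$. Take $H=I+\tau\Pi$, where $\tau>0$ and $\Pi$ projects onto the orthogonal complement of $v^\circ$.

Substituting $W=HQ$ in (2) and minimizing over the $U^{(m)}$ leaves $\sum_m\rho(Q,C_{x,m})$, where
$$\rho(Q,C)=\min\{\|H(Q-Q')\|^2:\Phi_{Q'}(C)=C\}$$
is continuous in $Q$ and $C\succ0$. As $\epsilon\to0$, uniformly on $\mathcal U_{N,r}$,
$$\epsilon^{-2}\rho(Q,I+\epsilon A)\to\psi(Q):=\min\{\|HY\|^2:Y+Y^\top=\Delta_Q(A)\}.$$
Indeed, for admissible $Y$ the bank $(I+\epsilon Y)Q$ satisfies the constraint up to $\mathcal O(\epsilon^2)$, and a left factor $I+\mathcal O(\epsilon^2)$ corrects it. Conversely, a minimizer has the form $Q+\epsilon X$ with $X$ bounded. Then $Y=XQ^\top$ is admissible up to $\mathcal O(\epsilon)$, and $\|HY\|\le\|HX\|$.

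On $\overline{\mathcal O}_0$ we have $\psi\ge|v|^4/4>0$ and $\psi\ge\tau^2|\Pi v|^4/4$, whereas $\psi(Q^\circ)=|v^\circ|^4/4$. By compactness, $|\Pi v|$ is bounded away from zero on $\partial\mathcal O_0$. For large $\tau$ and then small $\epsilon$, the set $\mathcal O_0$ is thus a trap for $\rho(\cdot,I+\epsilon A)$ on $\mathcal X_0$.

Take as inputs $I+\epsilon A$ and $t$ copies of each of $I,I+C_1,\dots,I+C_n$. The terms of the copied inputs vanish simultaneously exactly on $\mathcal X_0$, so Lemma 2 gives a trap for large $t$. A small perturbation makes the inputs identifying and preserves the trap. A minimizer in the trap, together with its optimal $U^{(m)}$, is a spurious local minimum of (2). ∎

### C. Proof of Theorem 3

**Lemma 3.** *For each $r\le4$ there are $n$ and matrices $G_1,\dots,G_L\in\mathbb R^{n\times n}$ such that*
$$\mathcal E(Z)=\sum_l\big(\|[G_l,Z]\|^2+\|[G_l^\top,Z]\|^2\big)$$
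*has a trap in $\mathcal U_{n,r}$.*

*Proof:* For $r=1$, take $n=2$, $G_1=t\operatorname{diag}(1,2)$, and $G_2=\mathbf 1\mathbf 1^\top$. The point $\operatorname{diag}(1,-1)$ is an isolated zero of the first term and does not commute with $G_2$, so Lemma 2 applies. From now on $r\in\{2,3,4\}$.

*Step 1 (Weights).* Set $\lambda=1.9$, $\mu=1.95$, and $\epsilon=0.01$. Start from $c_0=1$, $c_1=0.39$, and $c_s=0.76\cdot3.8^{s-2}$ for $s\ge2$. Since $r\le4$,
$$\sum_{s\ge1}r^{-s}c_s\ge0.0975+0.95>1.$$
This is the only place where $r\le4$ is used. Let $\sigma\ge2$ be the first index at which the partial sum reaches one. Decrease $c_\sigma$ so that this sum equals one, and set $c_s=0$ for $s>\sigma$. The numbers $\pi_s=r^{-s}c_s$, for $1\le s\le\sigma$, are positive and sum to one.

Let $J\ge\sigma$ be large. Put $\phi_a=\lambda^a$ for $0\le a\le J$ and $\phi_a=0$ otherwise, and define $d_a=\sum_{s\ge0}c_s\phi_{a-s}^2$. Then $d_0=1$, and $d_{a+1}=\lambda^2d_a+c_{a+1}$ for $a<J$. In particular, $d_a=4\cdot3.8^{a-1}$ for $1\le a<\sigma$. It follows that
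$$c_s\le0.39\,d_{s-1}\quad(1\le s\le\sigma),\qquad d_{a+1}\le2\lambda d_a+0.2\quad(0\le a<J).\tag{10}$$

*Step 2 (The tree).* Let $D=J+\sigma+1$ and $n=r^D$. Index rows and columns by $x\in\{0,\dots,n-1\}$, and write $x=r\,p(x)+k(x)$ with $0\le k(x)<r$. The *level* $\ell(x)$ is $D$ minus the number of base-$r$ digits of $x$, with $\ell(0)=D$. Level $a<D$ has $n_a=(r-1)r^{D-a-1}$ vertices, and those of level zero are *leaves*. The parent $p(x)$ of a vertex at level $a$ has level $a^+=\min(a+1,D)$. For $u\ne0$ and a digit string $w$, let $uw$ be the vertex obtained by appending $w$ to $u$.

View a bank as a matrix with entries $Z(x,y)\in\mathbb R^r$, where $\mathbb R^r$ has basis $e_0,\dots,e_{r-1}$. Define $U(x,p(x))=e_{k(x)}$, with all other entries zero. The map $x\mapsto(p(x),k(x))$ is a bijection onto the pairs consisting of a non-leaf and a digit. Hence $U\in\mathcal U_{n,r}$. A tangent vector $Z$ has arbitrary leaf columns, and its other coordinates are the entries of the skew-symmetric matrix
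$$\Omega_{xx'}=\langle Z(x,p(x')),e_{k(x')}\rangle.$$

The family $\{G_l\}$ consists, for now, of $\sqrt{\epsilon/2}\,\operatorname{diag}(\mu^{\ell(x)})$ and one matrix $G_{uv}$ for each $u$ at level $J$ and $v$ at level $J+s$, where $1\le s\le\sigma$. The nonzero entries of $G_{uv}$ are
$$G_{uv}(uw,vw)=\sqrt{\pi_s/n_{J+s}}\ \lambda^{J-|w|},\qquad|w|\le J.$$
Since $n_J/n_{J+s}=r^s$, the sum of all $G_{uv}G_{uv}^\top+G_{uv}^\top G_{uv}$ is $\operatorname{diag}(d_{\ell(x)})$. Expanding the commutators gives
$$\mathcal E(Z)=\sum_{x,y}\big[\epsilon(\mu^{\ell(x)}-\mu^{\ell(y)})^2+d_{\ell(x)}+d_{\ell(y)}\big]|Z(x,y)|^2-4\sum_qg_q\langle Z_q,Z_q'\rangle.$$
Here $q=(u,v,w,w')$ with $|w|,|w'|\le J$, and
$$g_q=\frac{\pi_s}{n_{J+s}}\lambda^{2J-|w|-|w'|},\qquad Z_q=Z(uw,uw'),\qquad Z_q'=Z(vw,vw').$$

*Step 3 (Stationarity).* Complete the square in the terms with $|w'|<J$. This gives
$$\mathcal E(Z)=\sum_{x,y}h(x,y)|Z(x,y)|^2+\mathcal E_1(Z)-\mathcal E_2(Z),$$
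$$\mathcal E_1(Z)=2\sum_{q:\,|w'|<J}g_q|Z_q-Z_q'|^2,\qquad\mathcal E_2(Z)=4\sum_{q:\,|w'|=J}g_q\langle Z_q,Z_q'\rangle.$$
For $x$ at level $a$ and $y$ at level $b$,
$$h(x,y)\ge h_{ab}:=\epsilon(\mu^a-\mu^b)^2+d_a+d_b-2\sum_{0\le s<b}c_s\phi_{a-s}\phi_{b-s}.\tag{11}$$
Indeed, a nonzero term of index $s$ in this sum is subtracted from the coefficient of $|Z(x,y)|^2$ precisely when $x$ and $y$ lie in the same subtree rooted at level $J+s$. In particular, equality holds if $y=p(x)$ or if $y$ is a leaf.

Both $U_q$ and $U'_q$ equal $e_k$ when $w=w'k$, and both vanish otherwise. They always vanish when $|w'|=J$. Thus $\mathcal E_1$ and $\mathcal E_2$ have zero Euclidean gradient at $U$. It follows that $U$ is critical, with $\Lambda=\operatorname{diag}(h(x,p(x)))$.

*Step 4 (The Hessian).* For tangent $Z$, define nonnegative numbers $z_a$ and $\omega_{ab}$ by
$$z_a^2=\sum_{\ell(x)=a,\ \ell(y)=0}|Z(x,y)|^2,\qquad\omega_{ab}^2=\sum_{\ell(x)=a,\ \ell(x')=b}\Omega_{xx'}^2.$$
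By (4), (11), and skew-symmetry, the half-Hessian $\mathcal Q$ of $\mathcal E$ satisfies
$$\mathcal Q(Z)\ge\sum_am_az_a^2+\sum_{a>b}\kappa_{ab}\,\omega_{ab}^2+\mathcal E_1(Z)-\mathcal E_2(Z),\tag{12}$$
where $m_a=h_{a0}-h_{aa^+}$ and $\kappa_{ab}=h_{ab^+}+h_{ba^+}-h_{aa^+}-h_{bb^+}$. Note that $\kappa_{D,D-1}=0$. We claim that, for large $J$,
$$m_a\ge0.7,\qquad\kappa_{ab}\ge2\lambda d_b(\lambda^{a-b}-1)^2\quad\text{for }a>b,\ (a,b)\ne(D,D-1).\tag{13}$$

Suppose first that $a<J$. Then
$$m_a=\epsilon\,(0.0975\mu^{2a}-2\mu^a+1)+(1+2\lambda d_a-d_{a+1}).$$
The first term is at least $-0.1$, and the second is at least $0.8$ by (10). Moreover,
$$\kappa_{ab}=2\epsilon(\mu^a-\mu^b)(\mu^{a^+}-\mu^{b^+})+2\lambda\sum_sc_s(\phi_{a-s}-\phi_{b-s})^2.$$
Keeping only the summands with $s\le b$ gives (13).

If $a\ge J$, the terms of $m_a$ and $\kappa_{ab}$ that contain $\epsilon$ add up to at least a positive constant times $\mu^{2J}$. All other terms, and the right sides of (13), are $\mathcal O(\lambda^{2J})$, with constants independent of $J$. Since $\mu>\lambda$, the claim follows.

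To bound $\mathcal E_2$, fix $s$ and $a=J-|w|$, so that $g_q=\pi_s\lambda^a/n_{J+s}$. The entries $Z_q$ have row level $a$ and a leaf column, and each occurs at most $n_{J+s}$ times. The entries $Z'_q$ have row level $a+s$ and column level $s$, and each occurs at most $n_J$ times. The squared norm of this latter block of $Z$ is $\omega_{a+s,s-1}^2$. By Cauchy–Schwarz,
$$\mathcal E_2(Z)\le\sum_{a=0}^J\sum_{s=1}^\sigma4\sqrt{\pi_sc_s}\,\lambda^az_a\,\omega_{a+s,s-1}.$$
By (13), $\kappa_{a+s,s-1}\ge2\lambda(\lambda-1)^2\lambda^{2a}d_{s-1}\ge3\lambda^{2a}d_{s-1}$. The arithmetic-geometric mean inequality and (10) therefore bound each summand by
$$\kappa_{a+s,s-1}\,\omega_{a+s,s-1}^2+\frac{4\pi_sc_s}{3d_{s-1}}z_a^2\le\kappa_{a+s,s-1}\,\omega_{a+s,s-1}^2+0.52\,\pi_sz_a^2.$$
The pairs $(a+s,s-1)$ are distinct and $\sum_s\pi_s=1$. Hence (12) yields
$$\mathcal Q(Z)\ge0.18\sum_az_a^2+\mathcal E_1(Z).$$

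*Step 5 (Null directions).* Add to the family the matrix $\sqrt{\epsilon'/2}\,\operatorname{diag}(0,1,\dots,n-1)$, with $\epsilon'=0.1n^{-2}$. This adds $\epsilon'(x-y)^2$ to $h(x,y)$. The point $U$ stays critical, and now
$$\mathcal Q(Z)\ge0.08\sum_az_a^2+\mathcal E_1(Z)+2\epsilon'\sum_{x>x'}(x-x')(p(x)-p(x'))\,\Omega_{xx'}^2.$$
All terms are nonnegative because $p$ is nondecreasing.

If $\mathcal Q(Z)=0$, the leaf columns of $Z$ vanish, and $\Omega_{xx'}=0$ unless $p(x)=p(x')$. Thus $Z(x,y)=\Theta_yU(x,y)$ for skew-symmetric $r\times r$ matrices $\Theta_y$, one per non-leaf. The condition $\mathcal E_1(Z)=0$ gives $\Theta_{uw'}=\Theta_{vw'}$ whenever $|w'|<J$. Taking $w'$ empty links all vertices at levels $J,\dots,D-1$. Taking $s=1$ links every vertex at levels $1,\dots,J$ to a vertex one level higher. Hence $\Theta_y$ is the same for all non-leaves $y\ne0$.

Consequently $Z$ is tangent to the orbit of $U$ under $O(r)\times O(r)$, where one factor acts on the entries of column $0$ and the other on all remaining entries. This compact group acts by isometries of $\mathcal U_{n,r}$. It preserves $\mathcal E$, since column $0$ occurs in no $q$. The orbit is therefore a compact manifold of critical points whose Hessian is positive definite in the normal directions. As $\mathcal E(U)>0$, a small tubular neighborhood of the orbit is a trap. ∎

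It remains to encode the $G_l$ in two symmetric matrices. Let $N=(L+2)n$, with blocks indexed by $0,\dots,L+1$. Let $A'$ be the symmetric matrix whose nonzero blocks on or above the diagonal are $tI$ at $(0,l)$ for $1\le l\le L+1$, and $G_l$ at $(l,L+1)$ for $1\le l\le L$. For a bank of block-diagonal matrices, with diagonal banks $U^{(l)}\in\mathcal U_{n,r}$,
$$\|[A',U]\|^2=2t^2\sum_{l=1}^{L+1}\|U^{(l)}-U^{(0)}\|^2+\sum_{l=1}^L\Big(\|G_lU^{(L+1)}-U^{(l)}G_l\|^2+\|G_l^\top U^{(l)}-U^{(L+1)}G_l^\top\|^2\Big).$$
Where the first sum vanishes, the second equals $\mathcal E(U^{(0)})$. By Lemmas 2 and 3, this cost has a trap among block-diagonal banks for large $t$.

Next let $A''=t'\operatorname{diag}(0,\dots,L+1)\otimes I_n$. The banks commuting with $A''$ are exactly the block-diagonal ones. By Lemma 2 again, $\|[A',U]\|^2+\|[A'',U]\|^2$ has a trap in $\mathcal U_{N,r}$ for large $t'$.

For large $c$, the triple $(I,A'+cI,A''+cI)$ is positive definite, and its function $E$ is this cost. The trap persists for all nearby triples, and the identifying ones among them form a nonempty open set. With exact data and any invertible $H$, we have $f(U)=E(O^\top U)$ with $O$ as in Section II-A, so $f$ has a trap as well.

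Finally, the quadruple $(I,A'+cI,I,A''+cI)$ has the same function $E$. Rotate the eigenbasis of the second pair slightly, so that none of its vectors is orthogonal to an eigenvector in the basis of the first pair, and perturb all eigenvalues generically. The resulting inputs are paired, and the trap persists. ∎

## References

[1] R. Shafipour, A. Buciulea, S. Segarra, A. G. Marques, and G. Mateos, "Directed graph topology inference via graph filter identification," arXiv:2606.27455, 2026.

[2] Y. Han, R. T. Rajan, and G. Leus, "A covariance matching approach to graph topology identification," arXiv:2601.15999, 2026.

[3] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[4] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, vol. 73, 2020.

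[5] I. Russkikh, B. Volkov, and A. Pechen, "Quantum channels, complex Stiefel manifolds, and optimization," arXiv:2408.09820, 2024.

[6] G. De Palma and D. Trevisan, "Quantum optimal transport with quantum channels," arXiv:1911.00803, 2019.

[7] J. Markdahl, J. Thunberg, and J. Gonçalves, "Almost global consensus on the $n$-sphere," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[8] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," *SIAM J. Optim.*, vol. 34, 2024; arXiv:2307.02941.

[9] S. Ling, "Improved global landscape guarantees for low-rank factorization in synchronization," arXiv:2601.20292, 2026.

[10] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017.

[11] P.-F. Leung, "On the stability of harmonic maps," in *Harmonic Maps*, Lecture Notes in Math., vol. 949. Springer, 1982.

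[12] G. Popescu, "Poisson transforms on some $C^*$-algebras generated by isometries," *J. Funct. Anal.*, vol. 161, 1999.

[13] N. Boumal, *An Introduction to Optimization on Smooth Manifolds*. Cambridge Univ. Press, 2023.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[15] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, vol. 39, 2019.

[16] M. H. Lim, "Linear transformations on symmetric matrices," *Linear Multilinear Algebra*, vol. 7, 1979.
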